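# The Price of the Triangular Inequality in Exact (min,+) Transformations of the Generalized Traveling-Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The generalized traveling-salesman problem (GTSP) asks for a cheapest closed path that meets each of $m$ clusters of cities. Lien, Ma, and Wah compared two ways of reducing it to the standard problem (TSP). Trying every choice of one city per cluster gives many instances, all satisfying the triangular inequality. Their own transformation gives one instance, which violates it. We study transformations of the directed GTSP that keep the inequality, preserve the optimal cost exactly, and compute each instance by a fixed circuit of at most $N$ minimum and addition gates. Among these, trying every choice is essentially optimal: with clusters of $p$ cities and $p\log N=o(m)$, at least $p^m2^{-o(m)}$ instances are needed, even for $p=2$. For $(pm)^4\le N\le 2^m$, the least number $T$ of instances satisfies $T^{1/m}=\Theta(\min\{p,\,m/\log N\})$. No complexity assumption is used.

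**Keywords:** Generalized traveling-salesman problem, lower bound, (min,+) circuit, transformation, triangular inequality.

## 1. Introduction

The *Standard Traveling-Salesman Problem* (TSP) asks for a cheapest cycle through all the nodes of a directed graph. In the *Generalized Traveling-Salesman Problem* (GTSP), there are a home city and $n$ further cities, grouped into clusters $C_1,\dots,C_m$. The cycle need only pass through the home city and meet every cluster. We assume that the distances between the cities satisfy the triangular inequality.

Lien, Ma, and Wah [1] discuss two methods of reducing the GTSP to the TSP. The first selects one city from each cluster in every possible way. It produces $\prod_i|C_i|$ small instances, which inherit the triangular inequality. The second produces a single instance with the same optimal cost, having $3n+m+2$ nodes when the clusters are disjoint. As they point out, this instance loses the inequality. The loss matters, since the inequality is what makes constant-factor approximation of the TSP possible [2].

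Later transformations reduce the number of nodes, either with large penalties [3, 4] or without them [5]. Adding a large number to every distance restores the inequality, but it changes the optimal cost and so spoils any approximation guarantee. This leaves the question of whether one can keep both the inequality and the cost with substantially fewer instances than the first method uses.

Two kinds of earlier results bear on this question.

- The GTSP contains the hitting-set problem, which has no constant-factor approximation unless P = NP [6]. Together with [2], this excludes polynomial-time transformations that keep both the inequality and the cost. The argument is conditional and does not determine the number of instances. It also needs large clusters; compare the constant-factor algorithm of [7] for symmetric distances and bounded clusters.
- Jerrum and Snir [8] proved that circuits of minimum and addition gates need exponential size to compute the TSP optimum (see also [9]). Such bounds do not apply to transformations, in which the TSP instances are solved for free.

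In this paper, we answer the question for transformations that preserve the optimal cost exactly and compute each instance by such a circuit, of size at most $N$. Both methods of [1] are of this form. If the $T$ resulting instances must satisfy the triangular inequality, then the following hold.

(i) For every $\varepsilon>0$ there is a $\delta>0$ such that $T\ge 2^{-\varepsilon m}\prod_i|C_i|$ whenever the clusters are disjoint, have at most $p\ge2$ cities, and $p\log N\le\delta m$ (Theorem 9).

(ii) For clusters of exactly $p$ cities and $n^4\le N\le2^m$, the least $T$ satisfies $T^{1/m}=\Theta(\min\{p,m/\log N\})$ (Theorem 6).

Thus, with two cities per cluster, one instance of polynomial size suffices without the inequality, while $2^{m-o(m)}$ are needed with it. The bounds persist when the inequality is relaxed by any finite factor. An exponential bound on the total size remains even when TSP optima may be added together or used as distances in later instances.

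We borrow the counting of monomials through parse trees from [8], and the reduction of strong connectivity to sources and sinks from Eswaran and Tarjan [10]. The main work is to bound what the TSP solver itself can contribute, particularly through one-way edges of cost zero such as those used in [1].

## 2. Preliminaries

Logarithms are to base 2. There are a home city $v_0$ and $m\ge2$ disjoint nonempty clusters of other cities. Each cluster has at most $p$ cities, where $p\ge2$. We put $k=m+1$. An *edge* is an ordered pair of distinct cities. A *distance measure* $d$ is a nonnegative function on the edges that satisfies the triangular inequality. It need not be symmetric.

A *g-tour* is a directed cycle through $v_0$ and exactly one city of each cluster, regarded as a set of $k$ edges. There are $m!\prod_i|C_i|$ g-tours, and $\mathrm{opt}(d)$ is their least cost. Allowing several visits to a cluster does not change this value [1, Lemma 9].

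A *circuit* is a sequence of gates. Each gate is an input $d(e)$, the constant 0, or the minimum or sum of two earlier gates. A *scheme of size $N$* consists of

- a set of at least 2 and at most $N$ *nodes*,
- a circuit of at most $N$ gates, and
- for each ordered pair of distinct nodes $u,v$, a gate whose value is the distance $D(u,v)$.

We write $\mathrm{tsp}(d)$ for the optimal cost of the resulting TSP instance. A *transformation* is a family of $T$ schemes such that
$$\min_{1\le i\le T}\mathrm{tsp}_i(d)=\mathrm{opt}(d)\quad\text{for every distance measure } d.$$
The schemes may depend on the clusters in any way. The transformation is *metric* if the distances of every scheme satisfy the triangular inequality for every $d$.

The first method of [1] is a metric transformation of size at most $k^2$. The second is a nonmetric transformation with $T=1$ and size $O(n^2)$, once its missing edges are given the cost $\sum_e d(e)$. Completion by shortest paths can also be carried out by a circuit. Nonzero constants would add no power: replacing $d$ by $\lambda d$, dividing by $\lambda$, and letting $\lambda\to\infty$ turns them into zeros.

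We call a scheme *sound* if, for every $d$, its distances satisfy the triangular inequality and $\mathrm{tsp}(d)=0$ implies $\mathrm{opt}(d)=0$. For a g-tour $F$, let $d_F$ be the distance measure equal to 1 on $F$ and 2 elsewhere. A scheme *accepts* $F$ if $\mathrm{tsp}(d_F)\le k$. In a metric transformation, every scheme is sound and every g-tour is accepted by some scheme. Our lower bounds use only these two properties.

A *parse tree* of a gate is obtained by unfolding the circuit below it, keeping one input of each minimum and both inputs of each sum. Its leaves of the form $d(e)$ are *edge leaves*, and the multiset of their edges is a *monomial* of the gate. The value of a gate is the least cost of its monomials. We denote the set of monomials of $D(u,v)$ by $P(u,v)$, and their least size by $\ell(u,v)$.

## 3. The lower bounds

An instance produced by the first method of [1] accepts $m!$ g-tours. We show that no small sound scheme accepts many more. Section 3.1 proves this up to a factor $2^{O(m)}$, and Section 3.2 reduces the factor to $2^{\varepsilon m}$. In both subsections, we fix a sound scheme of size $N$ that accepts at least one g-tour, and put
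$$b=\lceil\log N\rceil,\qquad\gamma=8bp.$$

### 3.1. The trade-off between number and size.

Write $u\preceq v$ if $u=v$ or $P(u,v)$ contains the empty monomial. For distinct nodes, this holds exactly when $D(u,v)=0$ under $d\equiv1$. The triangular inequality therefore makes $\preceq$ transitive.

Choose one node from each equivalence class of $\preceq$ that is minimal or maximal. These nodes are the *keys*, and $K$ is their set. A key may be both minimal and maximal. A pair of distinct keys $u\preceq v$ is a *free link*. In a free link, $u$ is not maximal and $v$ is not minimal.

Every node lies above a minimal key and below a maximal key. The triangular inequality thus gives the following property.

> (∗) If, under some $d$, the keys are strongly connected by pairs at distance 0, then all the distances $D(u,v)$ are 0.

Lemma 1 turns connectivity among the keys into connectivity among the cities.

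**Lemma 1.** *Let $Z$ be a set of edges. Join a key $u$ to a key $v$ if some monomial in $P(u,v)$ uses only edges of $Z$. If the resulting directed graph is strongly connected, then $|Z|\ge k$, and equality implies that $Z$ is a g-tour.*

**Proof.** Let $d(x,y)$ be 0 if $Z$ contains a path from $x$ to $y$, and 1 otherwise. This is a distance measure. By (∗), $\mathrm{tsp}(d)=0$, and so $\mathrm{opt}(d)=0$. Hence the strong component of $v_0$ in $Z$ meets every cluster. It has at least $k$ cities, each with an outgoing edge inside it. If $|Z|=k$, the component is a cycle on $k$ cities and uses all of $Z$. ∎

Taking $Z=\emptyset$ shows that there are at least two keys. Lemma 2 bounds the number of ways to repair a g-tour.

**Lemma 2.** *Let $A$ be a set of $j\ge1$ edges of a g-tour $F$. At most $(jp)^{j-1}$ g-tours contain $F\setminus A$.*

**Proof.** Deleting $A$ leaves $j$ paths, some of which may be single cities. A g-tour containing $F\setminus A$ is determined by a cyclic order of these paths and by a replacement, within its cluster, for each single city other than $v_0$. One of the paths contains $v_0$, so there are at most $(j-1)!\,p^{j-1}$ choices. ∎

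A *route* for $F$ is a cyclic order of all the keys, together with a monomial of $P(u,v)$ for each *step* $(u,v)$ of the order, such that these monomials add up to $F$ as multisets.

**Lemma 3.** *Every accepted g-tour has a route. In any route, the monomial on a step $(u,v)$ has size $\ell(u,v)$.*

**Proof.** Take a tour of cost at most $k$ under $d_F$, shortcut it to the keys, and choose a cheapest monomial on each step. By Lemma 1, these monomials contain at least $k$ distinct edges. Their total cost is at most $k$, so they consist of the $k$ edges of cost 1, each taken once.

If a step of a route had a smaller monomial, substituting it would connect the keys with fewer than $k$ edges, contrary to Lemma 1. ∎

From now on, we fix one route for each accepted g-tour and consider only these routes. A step is *paid* if its monomial is nonempty. The other steps are free links. Lemma 4 shows that the ends of a paid step leave few possibilities for its monomial.

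**Lemma 4.** *If $\ell=\ell(u,v)\ge1$, then at most $\gamma^{\ell-1}$ different monomials occur on the step $(u,v)$ in the routes.*

**Proof.** Fix a parse tree for each such monomial, and cut it as follows. While more than $2b$ edge leaves remain, take a lowest vertex with more than $b$ remaining edge leaves below it. It has at most $2b$ of them. Detach its subtree, leaving a marker that names its gate.

After $s$ cuts, we have $s+1$ *parts*, each with between 1 and $2b$ edge leaves, and $sb\le\ell-1$. The *skeleton* is the ordered tree that records how the parts are attached, with each detached part labeled by its root gate and its number of edge leaves. There are at most $(4Nb)^s$ skeletons with $s$ cuts.

Fix a skeleton and one parse tree having it, used in the route of a g-tour $F$. Let $A$ be the set of edges in one of its parts. Let $A'$ be the edges in the corresponding part of another tree with the same skeleton. The two parts have the same root gate and markers, so substituting the second for the first gives a parse tree of $D(u,v)$.

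Since $|A'|=|A|$, Lemma 1 shows that $F\setminus A$ and $A'$ add up to a g-tour. By Lemma 2, there are at most $(2bp)^{|A|-1}$ possibilities for $A'$. Multiplying over the parts and summing over the skeletons gives at most
$$\sum_{0\le s\le(\ell-1)/b}(4Nb)^s(2bp)^{\ell-s-1}\le(2bp)^{\ell-1}\sum_s N^s\le(2bp)^{\ell-1}\,\ell\,2^{\ell-1}\le\gamma^{\ell-1}$$
monomials. ∎

We call $u$ the *tail* and $v$ the *head* of a paid step $(u,v)$. For a given route, let $X$ be the set of tails and $Y$ the set of heads, and let $t=|X|=|Y|$. Then $1\le t\le k$, and the paid steps form a bijection from $X$ to $Y$.

**Lemma 5.** *The set $X$ contains every maximal key, and $Y$ contains every minimal key. There are at most $k$ keys of each kind, and at most $4^k$ pairs $(X,Y)$ occur. A given bijection from $X$ to $Y$ occurs in the routes of at most $\gamma^{k-t}$ g-tours.*

**Proof.** No free link leaves a maximal key or enters a minimal key. This gives the first assertion, and hence the bound on the number of keys. The set $X$ is determined by its nonmaximal members, which are minimal keys, so it has at most $2^k$ possible values. The same holds for $Y$. The sizes of the $t$ nonempty monomials add up to $k$, so the last assertion follows from Lemma 4. ∎

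Theorem 6 determines the least number of instances up to a factor $2^{O(m)}$. Its upper bound combines the recursion of Held and Karp [11] with the familiar device of fixing an ordered partition in advance (see [12]).

**Theorem 6.** *Let every cluster have exactly $p$ cities. Every metric transformation with $T$ schemes of size $N$ satisfies*
$$T\ge\Big(\tfrac1{350}\min\{p,\ m/\log N\}\Big)^m.$$
*Conversely, if $m$ is sufficiently large and $n^4\le N\le2^m$, then there is a metric transformation with schemes of size $N$ and $T\le(\min\{p,\ 11m/\log N\})^m$.*

**Proof.** By Lemma 5 and the inequality $t!\le k^{t-1}$, one scheme accepts at most
$$4^k\max_t\, t!\,\gamma^{k-t}\le8^m\max\{k,\gamma\}^m$$
g-tours. There are $m!\,p^m\ge(kp/e)^m$ g-tours in all. Since $\gamma\le16p\log N$ and $128e<350$, the lower bound follows.

The first method of [1] achieves $T=p^m$. For the other upper bound, let $a=\lfloor(\log N)/5\rfloor$ and $r=\lceil m/a\rceil\le11m/\log N$. There are at most $r^m$ ordered partitions of the clusters into $r$ groups of size at most $a$. Every g-tour visits the groups of some such partition in order.

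For a fixed partition, let $f(d)$ be the least cost of a g-tour that does so. Dynamic programming over the set of visited clusters and the last city computes $f$ with $O(r2^an^2)\le N$ gates. Take three nodes, let both distances into the first be $f(d)$, and let the other distances be 0. This instance satisfies the triangular inequality and has optimal cost $f(d)$. ∎

### 3.2. The sharp bound.

Theorem 6 says nothing for small $p$. The loss comes from the number of pairs $(X,Y)$, which could conceivably record the choice of cities. To exclude this, we show that few routes have many tails that are not maximal.

Fix a real $0<\eta\le1/8$ and an integer $h\ge3$, and assume that $k\ge\max\{h,\gamma\}$. A route is *full* if $t>(1-\eta)k$. A tail is *irregular* if it is not maximal.

For a given route, let $H$ be the directed graph on $K$ formed by its steps and by all the free links, used or not. The *basin* $B(u)$ of an irregular tail $u$ is the set of keys reachable from $u$ in $H$ after the paid step leaving $u$ is deleted. The basin is closed under every other step, so it is an interval of the cyclic order ending at $u$. We call $u$ *long* if $B(u)$ contains more than $k/h$ tails, and *short* otherwise.

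Lemma 7 shows that routes with many long tails are rare.

**Lemma 7.** *At most $36^k\,k^k\,(2/\sqrt k)^{\eta k/(2h)}$ g-tours have full routes with at least $2\eta k$ long tails.*

**Proof.** Call $(u,v)$ a *unit pair* if it is a step of some route and $\ell(u,v)=1$. By Lemma 4, it always carries the same edge, which we denote by $\lambda(u,v)$.

Consider a g-tour $F$ counted by the lemma. At most $k-t<\eta k$ of its paid steps are not unit pairs, so at least $\eta k$ long tails start unit steps. Divide the cyclic order into at most $2h$ intervals with at most $k/h$ tails each. One interval contains $s=\lceil\eta k/(2h)\rceil$ of these long tails. Let their steps be $(u_1,v_1),\dots,(u_s,v_s)$, in order.

*Claim 1. If $i<j$ and $(u_i,v_j)$ is a unit pair, then $\lambda(u_i,v_j)=\lambda(u_j,v_j)$.*

The interval from $u_i$ to $u_j$ has at most $k/h$ tails, so it lies in $B(u_j)$. Hence $H$ remains strongly connected when $(u_j,v_j)$ is replaced by $(u_i,v_j)$. By Lemma 1, replacing $\lambda(u_j,v_j)$ by $\lambda(u_i,v_j)$ in $F$ gives a g-tour. By Lemma 2, this g-tour is $F$ itself.

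Call an edge *common at $v$* if it equals $\lambda(u,v)$ for at least $\sqrt k$ keys $u$. Since $|K|\le2k$, at most $2\sqrt k$ edges are common at $v$. Call a selected step $(u_j,v_j)$ *rare* if its edge is not common at $v_j$.

*Claim 2. If there are $r$ rare steps, then their sets of tails and heads leave at most $k^{r/2}$ possibilities for them.*

Take any nonempty subset of the rare steps, and let $v_j$ be the head of the last one. By Claim 1, all unit pairs from the tails of this subset to $v_j$ carry the same edge. That edge is not common at $v_j$, so there are fewer than $\sqrt k$ such pairs.

We can therefore recover the rare steps one at a time. In a fixed numbering of $K$, take the first remaining head that forms fewer than $\sqrt k$ unit pairs with the remaining tails. Specify its partner among these tails, and remove both. This proves the claim.

Now specify $X$ and $Y$, the tails and heads of the selected steps, and the tails and heads of the rare steps. There are at most $4^k3^k3^k$ choices. The edge of a selected step that is not rare has at most $2\sqrt k$ possibilities, given its head. Together with Claim 2, this leaves at most $(2\sqrt k)^s$ possibilities for the edges of all the selected steps. The other paid steps and their monomials have at most $(t-s)!\,\gamma^{k-t}\le k^{k-s}$ possibilities. These data determine $F$, and the lemma follows. ∎

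Lemma 8 treats the short tails. Here the saving comes from the fact that a basin contains more tails than maximal keys.

**Lemma 8.** *At most $64^k\,k^k\,h^{-2\eta k}$ g-tours have full routes with at least $2\eta k$ short tails.*

**Proof.** Consider such a route, and let $U$ be its set of short tails.

We first show that two basins $B(u)$ and $B(u')$, for distinct $u,u'\in U$, are nested or disjoint. If they meet, then one contains the end of the other, say $u'\in B(u)$. If also $u\in B(u')$, the two intervals cover the route, and $t\le2k/h$, which is impossible for a full route. Thus $u\notin B(u')$. The paths defining $B(u')$ then avoid the step leaving $u$, and so $B(u')\subseteq B(u)$.

Let $B_1,\dots,B_q$ be the inclusion-maximal basins of short tails. Let $W$ be their union and $E$ the set of their $q$ ends. Put $I=(X\cap W)\setminus E$, and let $\mu$ be the number of maximal keys in $W$. The set $X\cap W$ contains these $\mu$ keys and the nonmaximal keys of $U$. Hence
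$$|I|\ge\mu+|U|-q.\tag{1}$$
A step leaving a key of $I$ stays within its $B_i$. Every head in $B_i$, except possibly the first key of $B_i$, is the head of such a step. Therefore $|Y\cap B_i|\le|X\cap B_i|\le k/h$.

Independently of the route, fix a maximal key $\omega(v)\succeq v$ for each key $v$. Basins are closed under free links, so $v\in B_i$ implies $\omega(v)\in B_i$. Consider the following random experiment, which depends only on $(X,Y,W,E)$.

(i) Color the maximal keys in $W$ independently and uniformly with $h$ colors, and give each $v\in W$ the color of $\omega(v)$.

(ii) Independently for each $u\in I$, choose a uniformly random key of $Y\cap W$ with the color of $u$. The experiment fails if there is none.

(iii) Independently for each $u\in X\setminus I$, choose a uniformly random key of $Y$.

With probability $h^{q-\mu}$, every $B_i$ is monochromatic. Condition on this event. The colors of the $B_i$ are then independent and uniform. For $u\in I$, the options in (ii) include the true head of the step leaving $u$. Their number $n_u$ has expectation at most $k/h+k/h$. By Jensen's inequality,
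$$\mathbb E\prod_{u\in I}\frac1{n_u}\ \ge\ \exp\Big(-\sum_{u\in I}\mathbb E\ln n_u\Big)\ \ge\ \Big(\frac h{2k}\Big)^{|I|}.$$
By (1), the experiment therefore produces the bijection of our route with probability at least
$$h^{q-\mu}\Big(\frac h{2k}\Big)^{|I|}k^{-(t-|I|)}\ \ge\ h^{2\eta k}\,2^{-k}\,k^{-t}.$$

Distinct bijections are distinct outcomes. Hence at most $2^kk^th^{-2\eta k}$ bijections arise from the routes under consideration with a given $(X,Y,W,E)$. There are at most $4^k4^k2^k$ such quadruples, and each bijection accounts for at most $\gamma^{k-t}\le k^{k-t}$ g-tours. Multiplying these bounds proves the lemma. ∎

Theorem 9 states that the first method of [1] cannot be improved by an exponential factor unless the schemes or the clusters are large.

**Theorem 9.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, if $p\log N\le\delta m$, then a sound scheme of size $N$ accepts at most $2^{\varepsilon m}\,m!$ g-tours. Under the same condition, every metric transformation with $T$ schemes of size $N$ satisfies*
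$$T\ \ge\ 2^{-\varepsilon m}\prod_{i=1}^m|C_i|.$$

**Proof.** Choose $\eta\le1/8$ so that $\sum_{i\le4\eta k}\binom ki\le2^{\varepsilon k/4}$ for all $k$. Next choose $h\ge3$ with $64h^{-2\eta}\le1/e$. We have $\gamma/k\le16\delta$ and $m\ge2/\delta$. By taking $\delta$ small, we may thus assume that $\gamma/k$ is as small, and $k$ as large, as needed. We use $k!\ge(k/e)^k$ and divide the routes into four cases.

*Case 1. The route is not full.*

By Lemma 5, there are at most $4^kk^k(\gamma/k)^{\eta k}\le k!$ such routes.

*Case 2. The route is full and has more than $4\eta k$ nonmaximal tails.*

At least $2\eta k$ of these tails are long, or at least $2\eta k$ are short. The bound of Lemma 7 is at most $k!$ for large $k$. The bound of Lemma 8 is at most $k!$ by the choice of $h$.

*Case 3. The route is full and has more than $4\eta k$ nonminimal heads.*

Reverse every input edge of the circuit, and interchange $D(u,v)$ with $D(v,u)$. The new scheme is sound, its minimal and maximal keys are interchanged, and the reversed routes are routes of the reversed g-tours. Case 2 applied to this scheme gives at most $2\cdot k!$ routes.

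*Case 4. The route has at most $4\eta k$ nonmaximal tails and at most $4\eta k$ nonminimal heads.*

By Lemma 5 and the choice of $\eta$, at most $2^{\varepsilon k/2}$ pairs $(X,Y)$ occur. Each accounts for at most $t!\,\gamma^{k-t}$ g-tours. This is at most $k!$, because $k!/t!\ge(k!)^{(k-t)/k}\ge(k/e)^{k-t}$ and $\gamma\le k/e$.

In total, the scheme accepts at most $(2^{\varepsilon k/2}+5)\,k!\le2^{\varepsilon m}\,m!$ g-tours. Each of the $m!\prod_i|C_i|$ g-tours must be accepted by some scheme, which gives the bound on $T$. ∎

### 3.3. Two extensions.

Corollary 10 shows that the triangular inequality cannot be kept even approximately.

**Corollary 10.** *Suppose that the schemes of a transformation satisfy $D(u,w)\le\tau\,(D(u,v)+D(v,w))$ for all distinct nodes and all $d$. Here $\tau$ is any finite number, which may depend on $m$ and $p$. Then the lower bounds on $T$ in Theorems 6 and 9 hold with $N^5$ in place of $N$.*

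**Proof.** Replace the distances in each scheme by shortest-path distances. This takes at most $2N^3$ further gates and does not increase any optimal cost. Every g-tour is therefore still accepted. If a new instance has optimal cost 0, then every two nodes are joined by a path of cost 0 in the old instance. The relaxed inequality forces all the old distances to be 0, so $\mathrm{opt}(d)=0$. The new schemes are thus sound. ∎

We finally allow the TSP optima to be reused. An *oracle circuit* may contain *TSP gates* in addition to the usual ones. A TSP gate takes the distances of an instance from earlier gates and returns its optimal cost. These distances must satisfy the triangular inequality for every $d$. The circuit has size $N$ if it has at most $N$ gates and each instance has at most $N$ nodes.

**Theorem 11.** *An oracle circuit that computes $\mathrm{opt}(d)$ for $m$ clusters of two cities each has size $2^{\Omega(m)}$.*

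**Proof.** Every gate is still a minimum of monomials, so each TSP gate has keys satisfying (∗). Let $\beta=8\lceil\log N\rceil$. Call a TSP gate *large* if it has at least $2\beta+2$ keys, and *small* otherwise. For each set $S$ of at most $k/\beta$ large gates, we construct a scheme.

(i) Replace each small gate by the circuit of [11] for the cheapest cyclic order of its keys, or by 0 if it has only one key.

(ii) Replace each gate in $S$ by 0, and every other large gate by $\sum_e d(e)$.

(iii) For each $g\in S$, form a *block*: the complete directed graph on the keys of $g$, with lengths given by the inputs of $g$ in the modified circuit. Form one more block on two nodes, whose two lengths are the modified output and 0.

(iv) Identify one node from every block, and take shortest-path distances.

This gives at most $(N+1)^{k/\beta}\le2^{k/4}$ schemes, each of size $N'=(N+m)^{O(1)}$.

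*Claim 1. Each scheme is sound.*

The triangular inequality holds by (iv). Suppose that the optimal cost is 0. Then every block is strongly connected by pairs of length 0, and in particular the modified output is 0. We show by induction along the circuit that a gate with modified value 0 has original value 0. This is clear for ordinary gates. For small gates and gates in $S$, it follows from (∗). For any other large gate, modified value 0 means that $d\equiv0$, in which case all values are 0. Hence $\mathrm{opt}(d)=0$.

*Claim 2. Every g-tour $F$ is accepted by some scheme.*

Unfold the original circuit under $d_F$, starting from the output. At a minimum, keep a cheapest input, and at a sum, keep both inputs. At a TSP gate, shortcut an optimal tour to the keys and keep the inputs of its steps (none, if there is only one key).

All values are nonnegative integers, the root has value $k$, and the values of the children of a vertex add up to at most its own. The vertices of positive value therefore form a tree with at most $k$ leaves. No two consecutive steps are free links, so a large gate has at least $\beta+1$ children of positive value. Thus the set $S$ of large gates that occur has at most $k/\beta$ members.

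Cut the unfolding at its large gates. The total value of the edge leaves in the top piece bounds the modified output. For each $g\in S$, the piece just below one occurrence of $g$ similarly bounds the length of a cycle through its block. These pieces are disjoint. Joining the cycles at the common node and shortcutting gives a tour of cost at most $k$.

If $2\log N'\le\delta m$, where $\delta$ is given by Theorem 9 for $\varepsilon=1/2$, then the two claims require at least $2^{m/2}>2^{k/4}$ schemes. Hence $\log N'>\delta m/2$, and $N=2^{\Omega(m)}$. ∎

## 4. Summary

We have considered transformations of the directed GTSP that preserve the optimal cost and compute distances by minima and sums. Within this class, the loss of the triangular inequality noted in [1] cannot be avoided cheaply. If the inequality is kept and $p\log N=o(m)$, then choosing one city per cluster in all possible ways gives the fewest instances, up to a factor $2^{o(m)}$. For equal clusters and $n^4\le N\le2^m$, the better of that method and dynamic programming is optimal up to a factor $2^{O(m)}$.

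The proofs do not cover transformations that are correct only for symmetric distances, that preserve the cost only approximately, or that may scale distances by arbitrary positive reals as in [13].
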